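\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{Trajectory growth in random sparse deep ReLU networks:\\ a proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price and Tanner proved a lower bound on the expected length of a trajectory after it has passed through a sparse ReLU network with symmetric random weights and biases. We prove their theorem, with the same constant, in a few lines and without supporting lemmas. The pre-activation trajectory in each layer is the difference of two curves, each distributed as the output of that layer. The ReLU therefore keeps at least half of the expected length, and what remains is a one-line estimate for a linear map. The argument treats continuous and discrete weights together and needs no non-degeneracy condition on the trajectory.
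\end{abstract}

\section{Introduction}

One way to measure the expressivity of a deep network is to feed it a curve and ask how long the resulting curve is. Raghu et al.\ \cite{raghu} proposed this measure and gave a lower bound on its expectation for fully connected Gaussian networks. Price and Tanner \cite{pt}, motivated by pruning and quantisation, extended the bound to sparse networks with general symmetric weights. Their main result \cite[Theorem 2]{pt} is the subject of this paper.

Both proofs follow an infinitesimal piece of the curve through the set of active neurons. The obstacle is that this set depends on the same weights that stretch the curve. Raghu et al.\ deal with the dependence through rotational invariance. Price and Tanner condition on the number of active neurons, on the event that a given neuron is active, and on the support of its weights. They then remove the conditioning with the help of seven lemmas, which treat densities and mass functions separately.

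A third approach is due to Hanin and Nica \cite[Proposition 2]{hn}. For symmetric weights without atoms, they attach random signs to the neurons and show by induction that the activation patterns in the Jacobian can be replaced by independent Bernoulli variables. As stated, this excludes sparse and discrete weights. Hanin, Jeong and Rolnick \cite{hjr} used it to obtain precise estimates of the expected length in dense Gaussian networks, and remarked on an extension to other symmetric weights with finite moments. They also showed that the expected length does not grow with depth at the usual initialisation scale, so exponential growth requires larger weights.

Our proof never asks which neurons are active. It compares a whole layer with its reflection, in which every weight and bias is negated, using the identity
\[
s=\max(s,0)-\max(-s,0).
\]
The ingredients are familiar. This identity underlies concatenated ReLUs \cite{shang} and the `looks linear' initialisation \cite{balduzzi}, where both signs are built into the architecture. That a ReLU halves the second moment of a symmetric variable is the basis of the initialisation of He et al.\ \cite{he}. Symmetrisation, and averaging out random multipliers by Jensen's inequality, are standard tools of probability \cite{lt}. What we add is to apply the identity to an entire trajectory, inside the length functional. We know of no earlier proof of the theorem along these lines.

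\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item We prove the theorem of Price and Tanner (Theorem \ref{thm:main}) with one application each of the triangle, Cauchy--Schwarz and Jensen inequalities per layer.
\item We dispense with two conditions used in \cite{pt}: that the direction of the trajectory is not parallel to its position, and that pre-activations vanish with probability zero. The second can fail for discrete weights, as is noted in \cite[Appendix A]{pt}.
\item We observe that the same proof covers structured sparsity and the softplus, GELU and SiLU activations. Sharpening only its linear step gives the square-root dependence on the sparsity parameter seen in the simulations of \cite{pt} (Appendix \ref{app:alpha}).
\end{enumerate}

\subsection{Notation}

The network has input $z^{(0)}=x\in\R^n$ and layers of width $k$, given by
\[
h^{(d)}=W^{(d)}z^{(d)}+b^{(d)},\qquad z^{(d+1)}=\phi(h^{(d)}),\qquad d\geq 0,
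\]
with $\phi(s)=\max(s,0)$ acting on each coordinate. The norm $\|\cdot\|$ is Euclidean. A distribution is \emph{symmetric} if it is invariant under $s\mapsto -s$.

\begin{definition}
In a \textbf{random sparse network} $f_{NN}(x;\alpha,\mathcal P,\mathcal Q)$, where $0\le\alpha\le1$, all weights and biases are independent. Each bias has distribution $\mathcal Q$, and each weight has distribution $\alpha\mathcal P+(1-\alpha)\delta_0$.
\end{definition}

We may thus write the entries of a weight matrix as $W_{ij}=B_{ij}G_{ij}$, where the mask entries $B_{ij}\sim\mathrm{Bernoulli}(\alpha)$ and the values $G_{ij}\sim\mathcal P$ are all independent.

A \emph{trajectory} is an absolutely continuous curve $y(t)$, $t\in[0,1]$, for instance a piecewise smooth one. Its length is
\[
l(y)=\int_0^1\|y'(t)\|\,dt .
\]
Lipschitz maps send trajectories to trajectories. Hence an input trajectory $x(t)$ gives trajectories $h^{(d)}(t)$ and $z^{(d)}(t)$ in every layer. Expectations of non-negative quantities are allowed to be infinite.

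\section{Expected Trajectory Growth Through Sparse Networks}

For dense networks with $\mathcal N(0,\sigma_w^2/k)$ weights, the lower bound of \cite{raghu} is a $d$-th power whose base is a constant multiple of $\sigma_w\sqrt{k/(k+1)}$; see \cite[Section 1]{hjr} for a correction to the constant. Price and Tanner obtained bounds of the same form for three families of sparse networks.

\begin{corollary}[\textbf{Sparse-Gaussian, sparse-uniform and sparse-discrete networks} \cite{pt}]\label{cor:three}
Consider a random sparse network of width $k$ with symmetric $\mathcal Q$. Every trajectory $x$ satisfies $\E[l(z^{(d)})]\geq c^d\,l(x)$, where
\[
c=\begin{cases}
\dfrac{\alpha\sigma_w\sqrt k}{\sqrt{2\pi}} & \text{if }\mathcal P=\mathcal N(0,\sigma_w^2),\\[3mm]
\dfrac{\alpha C_w\sqrt k}{4\sqrt2} & \text{if }\mathcal P=\mathcal U(-C_w,C_w),\\[3mm]
\dfrac{\alpha\sqrt k}{2\sqrt2}\cdot\dfrac{\sum_{w\in\mathcal W}|w|}{|\mathcal W|} & \text{if $\mathcal P$ is uniform on a finite symmetric set $\mathcal W$.}
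\end{cases}
\]
\end{corollary}

All three are instances of their general theorem, in which the weight distribution enters the bound through a single constant $M$.

\begin{theorem}[\textbf{General symmetric weights} \cite{pt}]\label{thm:main}
Consider a random sparse network $f_{NN}(x;\alpha,\mathcal P,\mathcal Q)$ of width $k$, with $\mathcal P$ and $\mathcal Q$ symmetric. Suppose that $M\geq0$ satisfies
\begin{equation}\label{eq:M}
\E\,|g^\top u|\geq M\|u\|\qquad\text{for every fixed }u,
\end{equation}
whenever $g$ has independent $\mathcal P$-distributed entries and the dimension of a row of a weight matrix. Then, for every trajectory $x$ and every $d\geq1$,
\begin{equation}\label{eq:main}
\E[l(z^{(d)})]\geq\left(\frac{\alpha M\sqrt k}{2}\right)^{d} l(x).
\end{equation}
\end{theorem}

These hypotheses ask no more than those of \cite{pt}. There, symmetry is expressed as evenness of a joint density or mass function. The moment condition is imposed on the $\mathcal P$-distributed entries of a row, and \eqref{eq:M} is the case in which these make up the whole row.

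\section{Proof of Theorem \ref{thm:main}}

The base of the power in \eqref{eq:main} is a product of two factors, and each has its own stage: i) the activation contributes $1/2$; ii) the weight matrix contributes $\alpha M\sqrt k$.

\begin{proof}
Fix a deterministic trajectory $z$. Let $(W,b)$ be the parameters of one layer, and put $h(t)=Wz(t)+b$.

\medskip
\noindent\textbf{Stage 1:}
Since $h=\phi(h)-\phi(-h)$, the triangle inequality gives
\[
l(h)\leq l(\phi(h))+l(\phi(-h)).
\]
The two terms on the right have the same distribution, because $(W,b)$ and $(-W,-b)$ do. Therefore
\begin{equation}\label{eq:half}
\E[l(\phi(h))]\;\geq\;\frac12\,\E[l(h)]\;=\;\frac12\int_0^1\E\|Wz'(t)\|\,dt ,
\end{equation}
where expectation and integral may be exchanged because the integrand is non-negative.

\medskip
\noindent\textbf{Stage 2:}
For any fixed vector $u$,
\begin{equation}\label{eq:linear}
\E\|Wu\|
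\;\geq\;\frac1{\sqrt k}\sum_{i=1}^k\E\Big|\sum_jB_{ij}G_{ij}u_j\Big|
\;\geq\;\frac1{\sqrt k}\sum_{i=1}^k\E\Big|\sum_j\alpha\, G_{ij}u_j\Big|
\;\geq\;\alpha M\sqrt k\,\|u\| .
\end{equation}
The first step is Cauchy--Schwarz, in the form $\sum_{i=1}^k|v_i|\leq\sqrt k\,\|v\|$. The second is Jensen's inequality for the average over $B$ with $G$ held fixed, as $\E[B_{ij}]=\alpha$. The third is the hypothesis \eqref{eq:M}.

Substituting \eqref{eq:linear} with $u=z'(t)$ into \eqref{eq:half} gives $\E[l(\phi(h))]\geq\frac12\alpha M\sqrt k\,l(z)$. The trajectory $z^{(d)}$ is independent of $(W^{(d)},b^{(d)})$, so we may condition on the earlier layers and take $z=z^{(d)}$. Averaging over those layers,
\[
\E[l(z^{(d+1)})]\geq\frac{\alpha M\sqrt k}{2}\,\E[l(z^{(d)})],
\]
and \eqref{eq:main} follows by induction from $z^{(0)}=x$.
\end{proof}

\begin{remark*}
The proof includes both extensions noted in \cite{pt}. Zero biases are the case $\mathcal Q=\delta_0$. If the $j$-th layer has its own parameters $\alpha_j,M_j,k_j$, the induction gives the factor $\prod_{j=1}^d(\alpha_jM_j\sqrt{k_j}/2)$.

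Two further extensions require no change to the argument. First, the entries of a layer's mask $B$ may depend on each other, provided that each has mean $\alpha$ and that $B$ is independent of $G$, $b$ and the other layers. For example, every neuron may keep a fixed number of uniformly chosen inputs. Second, $\phi$ may be any Lipschitz function with $\phi(s)-\phi(-s)=s$. This holds for the softplus $\log(1+e^s)$. It also holds for $sF(s)$ with $F$ the standard normal or logistic distribution function (GELU and SiLU), since $F(s)+F(-s)=1$.
\end{remark*}

To obtain Corollary \ref{cor:three} from the theorem, it remains to supply a value of $M$ for each distribution. If $\mathcal P=\mathcal N(0,\sigma_w^2)$, then $g^\top u\sim\mathcal N(0,\sigma_w^2\|u\|^2)$, and \eqref{eq:M} is an equality with $M=\sigma_w\sqrt{2/\pi}$.

For the other two cases we use Szarek's form of the Khinchin inequality \cite{szarek}: independent uniform signs $\varepsilon_j$ satisfy $\E|\sum_j\varepsilon_ju_j|\geq\|u\|/\sqrt2$ for every real vector $u$. Take the signs independent of $g$. By symmetry, $g$ has the same distribution as $(\varepsilon_j|g_j|)_j$, so Jensen's inequality over the magnitudes gives
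\[
\E|g^\top u|=\E\Big|\sum_j\varepsilon_j|g_j|u_j\Big|\geq\E|g_1|\cdot\E\Big|\sum_j\varepsilon_ju_j\Big|\geq\frac{\E|g_1|}{\sqrt2}\,\|u\| .
\]
Here $\E|g_1|$ equals $C_w/2$ in the uniform case and $\sum_{w\in\mathcal W}|w|/|\mathcal W|$ in the discrete case. This gives the stated values of $c$.

\section{Conclusion}

A ReLU layer and its reflection have the same distribution, and their difference is affine. This reduces the theorem of Price and Tanner to an elementary bound on $\E\|Wu\|$, with no loss in the constant. Through \eqref{eq:half}, any other bound $\E\|Wu\|\geq c\|u\|$ for a symmetric layer likewise gives a growth factor of at least $c/2$.

\appendix
\section{Square-root dependence on $\alpha$}\label{app:alpha}

This appendix is not needed for Theorem \ref{thm:main}. The growth factors simulated in \cite{pt} behave like $\sqrt\alpha$, whereas the base in \eqref{eq:main} is linear in $\alpha$. It is shown in \cite[Appendix B]{pt} that the linear factor is tight for a single row acting on a coordinate vector. Estimating all rows together in Stage 2 recovers the square root once $\alpha k\geq1$, for every trajectory.

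\begin{proposition}
Under the hypotheses of Theorem \ref{thm:main},
\[
\E[l(z^{(d)})]\geq\left(\frac{\alpha Mk}{2\sqrt{1+\alpha(k-1)}}\right)^d l(x).
\]
\end{proposition}

\begin{proof}
Let $\|u\|=1$, and let $N_j=\sum_iB_{ij}\sim\mathrm{Bin}(k,\alpha)$ be the column sums of the mask. Then
\[
\E\big[\|Wu\|\,\big|\,B\big]
\geq\Big(\sum_i\E\big[|(Wu)_i|\,\big|\,B\big]^2\Big)^{1/2}
\geq M\Big(\sum_ju_j^2N_j\Big)^{1/2}
\geq M\sum_ju_j^2\sqrt{N_j}.
\]
These steps use, in order, Jensen's inequality for the norm of the vector $(|(Wu)_i|)_i$, the hypothesis \eqref{eq:M} for each vector $(B_{ij}u_j)_j$, and concavity of the square root. Now let $N'\sim\mathrm{Bin}(k-1,\alpha)$. The identity $r\binom kr=k\binom{k-1}{r-1}$ and convexity of $s\mapsto(1+s)^{-1/2}$ give
\[
\E\sqrt{N_j}=\alpha k\,\E\big[(1+N')^{-1/2}\big]\geq\frac{\alpha k}{\sqrt{1+\alpha(k-1)}} .
\]
By homogeneity, $\E\|Wu\|\geq\alpha Mk\,\|u\|/\sqrt{1+\alpha(k-1)}$ for all $u$. Using this in place of \eqref{eq:linear} in the proof of Theorem \ref{thm:main} gives the claim.
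\end{proof}

Since $1+\alpha(k-1)\leq k$, this bound is never weaker than \eqref{eq:main}. In the other direction, if $\mathcal P$ has variance $\sigma_w^2$ then $\E\|Wu\|\leq(\E\|Wu\|^2)^{1/2}=\sigma_w\sqrt{\alpha k}\,\|u\|$, and the ReLU does not increase length. When $\alpha k\geq1$ we have $1+\alpha(k-1)\leq2\alpha k$, and hence
\[
\left(\frac{M\sqrt{\alpha k}}{2\sqrt2}\right)^d l(x)\;\leq\;\E[l(z^{(d)})]\;\leq\;\big(\sigma_w\sqrt{\alpha k}\big)^d\,l(x).
\]

\end{document}
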